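# Sparsity patterns and higher-order Fréchet derivatives of matrix functions: Determinant formulas and a complexity dichotomy for the Kronecker form

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which sparsity patterns of $A$ one entry of the Kronecker form of the $k$th Fréchet derivative of $f(A)$ can be computed in time polynomial in $k$, the size of $A$ and the number of requested digits. We answer this for all classes of patterns closed under direct sums, for $A$ near a multiple of the identity, and for a class of functions including the exponential, the logarithm and fractional powers. The answer depends only on the bipartite row–column graphs of the patterns, diagonal included. If all their cycles have length four, the sum over $k!$ permutations in Schweitzer's integral representation reduces to a determinant, and polynomial time suffices. Otherwise the problem is #P-hard. In particular, bidiagonal matrices are tractable, while symmetric tridiagonal Toeplitz matrices are already #P-hard. For real tridiagonal and for symmetric pentadiagonal matrices, even a relative error of $1/2$ is NP-hard to attain.

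## 1. Introduction

The derivatives of a matrix function $f(A)$ describe its response to perturbations of $A\in\mathbb C^{n\times n}$. The first Fréchet derivative determines the condition number [1], the second bounds the level-2 condition number [2], and higher orders occur in quantum perturbation theory [3]. For $f$ analytic near the spectrum of $A$, the derivative of order $k$ is

$$L_f^{(k)}(A,E_1,\dots,E_k)=\frac{\partial^k}{\partial t_1\cdots\partial t_k}\,f(A+t_1E_1+\dots+t_kE_k)\Big|_{t=0}.$$

By multilinearity, it is determined by the directions $E_i=e_{\alpha_i}e_{\beta_i}^T$, to which we restrict ourselves throughout. The numbers

$$\kappa_f(A):=e_{\beta_0}^T\,L_f^{(k)}(A,E_1,\dots,E_k)\,e_{\alpha_0}$$

are the entries of the *Kronecker form* of the derivative [2]. Each is a partial derivative of one entry of $f(A)$ with respect to $k$ entries of $A$. We suppress the indices $\alpha_0,\beta_0,\dots,\alpha_k,\beta_k$ in the notation.

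Higham and Relton [2] obtain $L_f^{(k)}$ by evaluating $f$ at a matrix of order $2^kn$, and Al-Mohy and Arslan [4] halve this order. Schweitzer [5] applies quadrature to his representation

$$L_f^{(k)}(A,E_1,\dots,E_k)=\frac1{2\pi i}\oint f(\zeta)\sum_{\pi\in S_k}R_\zeta E_{\pi(1)}R_\zeta\cdots E_{\pi(k)}R_\zeta\,\mathrm d\zeta,\qquad R_\zeta=(\zeta I-A)^{-1},\tag{1}$$

where the contour winds once around the spectrum and $f$ is analytic on and inside it. In his experiment with a tridiagonal matrix and directions as above, quadrature is the fastest of the three methods up to $k=8$ and the slowest at $k=9$. The cost of all three grows at least exponentially with $k$. This raises the question of *how sparse $A$ must be for a cost polynomial in $k$ to be possible.*

A *pattern* is a set of positions in a square matrix that contains the diagonal. We identify it with a bipartite graph whose vertices are the rows and the columns and whose edges are the positions. The pattern $\Gamma(A)$ consists of the diagonal and the positions of the nonzero entries of $A$. We call a pattern *tame* if all its cycles have length four, and we call $A$ tame if $\Gamma(A)$ is. Examples are bidiagonal matrices, direct sums of $2\times2$ and triangular $3\times3$ blocks, and matrices whose off-diagonal entries lie in two rows. For the functions and the computational problem specified in Section 2.1, we show that tame matrices can be handled in polynomial time, whereas direct sums of matrices with any other fixed pattern give a #P-hard problem.

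Several ingredients have appeared before. Expansions over paths with divided differences as weights go back to Descloux [6] and are applied to higher derivatives in [3]. Krämer [7] uses Euler graphs to organize higher derivatives of spectral functions. Hardness of high-order differentiation of scalar functions that are part of the input is shown in [8]. The integrand of (1) is a weighted count of Hamiltonian cycles, so hardness for unrestricted $A$ is to be expected. Such counts take polynomial time for matrices of bounded rank [9], which covers fixed $n$, and for certain other structured matrices [10]. We know of no earlier classification by sparsity pattern, nor of a hardness result for the tridiagonal case.

Section 2 rewrites (1) as a count of Eulerian circuits. From this we derive the polynomial-time method in Section 3. Section 4 proves hardness for all other patterns, and Section 5 treats approximations of low accuracy. Section 6 lists some open questions.

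## 2. A combinatorial representation for the entries of the Kronecker form

We first separate the roles of $f$ and $A$, and then expand the part that depends on $A$ over closed walks.

### 2.1. Hamiltonian cycles and Taylor coefficients

For an $n\times n$ matrix $R$, put

$$h(R):=\sum_{\sigma}\prod_{i=0}^kR_{\beta_i,\alpha_{\sigma(i)}},\tag{2}$$

where $\sigma$ runs over the $k!$ permutations of $\{0,\dots,k\}$ that consist of a single cycle. The $(\beta_0,\alpha_0)$ entry of the sum in (1) is $h(R_\zeta)$. For an $n\times n$ matrix $N$, define

$$H_N(s):=h\big((I-sN)^{-1}\big)=\sum_{j\ge0}c_j(N)s^j.$$

By Cramer's rule, $\det(I-sN)^{k+1}H_N(s)$ is a polynomial of degree at most $(n-1)(k+1)$. The rational function $H_N$ can therefore be computed from $N$ and the $c_j(N)$ with $j\le(n-1)(k+1)$.

Fix rational numbers $\lambda$ and $\rho>0$. Let $f(z)=\sum_jf_j(z-\lambda)^j$ have real coefficients and radius of convergence larger than $\rho$, so that $|f_j|\le C_f\rho^{-j}$. We call $f$ *admissible* if

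- $f_j$ can be computed to $p$ binary places in time polynomial in $j$ and $p$, and
- $|f_j|\ge2^{-\mathrm{poly}(j)}$ for all $j$ from some $k_0$ on.

With $\lambda=1$ and $\rho=1/2$, this covers $e^z$, $\log z$, and $z^\gamma$ for rational $\gamma\notin\{0,1,2,\dots\}$. We study the following problem.

> **Entry$(f)$.** Given a rational matrix $A$ with $\|A-\lambda I\|_\infty\le\rho/4$, the indices $\alpha_0,\beta_0,\dots,\alpha_k,\beta_k$, and $p$ in unary, compute $\kappa_f(A)$ with error at most $2^{-p}$.

Hardness always refers to polynomial-time Turing reductions. The norm restriction only strengthens the hardness results, and Remark 6 explains how the algorithm applies without it.

Since $h(R_\zeta)=(\zeta-\lambda)^{-k-1}H_N(1/(\zeta-\lambda))$ for $A=\lambda I+N$, integrating (1) over $|\zeta-\lambda|=\rho$ gives

$$\kappa_f(\lambda I+N)=\sum_{j\ge0}f_{k+j}\,c_j(N).\tag{3}$$

The Neumann series yields $|c_j(N)|\le k!\binom{k+j}{k}\|N\|_\infty^j$, and hence

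$$|f_{k+j}\,c_j(N)|\le C_f\,k!\,(2/\rho)^k\,\big(2\|N\|_\infty/\rho\big)^j.\tag{4}$$

### 2.2. Eulerian circuits

We need the BEST theorem, combined with the matrix-tree theorem.

**Theorem 1** ([11]; see also [12, Section 5.6]). *Consider a directed multigraph, loops allowed, in which each vertex $v$ has indegree and outdegree $d_v\ge1$. Let $\tau$ be the determinant of its Laplacian, $\operatorname{diag}(d_v)$ minus the adjacency matrix, after deletion of the row and column of any one vertex. Then $\tau$ is the number of spanning trees directed towards that vertex. The number of closed walks that begin with a prescribed arc and use each arc exactly once is $\tau\prod_v(d_v-1)!$.*

Both numbers are zero if the multigraph is disconnected.

Let $F=\sum_{i=0}^ke_{\alpha_i}e_{\beta_i}^T$. Let $\mathcal X$ be the set of integer matrices $X$ supported on $\Gamma(A)$, with nonnegative off-diagonal entries, such that all row and column sums of $X+F$ vanish. For $X\in\mathcal X$, put $d_v=-X_{vv}\ge0$, and let $\tau(X)$ be the principal minor of $-(X+F)$ on $\{v\ne\alpha_0:d_v>0\}$. An empty minor equals one.

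**Lemma 2.** *As formal power series in $s$,*

$$H_A(s)=\sum_{X\in\mathcal X}\tau(X)\prod_{v:\,d_v>0}\frac{(d_v-1)!}{(1-sa_{vv})^{d_v}}\prod_{u\ne v}\frac{(sa_{uv})^{X_{uv}}}{X_{uv}!}.\tag{5}$$

*Proof.* An entry of $(I-sA)^{-1}$ is a sum over walks along *ordinary* arcs $u\to v$, $u\ne v$. Each such arc has weight $sa_{uv}$, and each visit to a vertex $v$ has weight $(1-sa_{vv})^{-1}$. Add a *marked* arc $\alpha_i\to\beta_i$ for each $i$. By (2), $H_A(s)$ is the total weight of the closed walks that begin with marked arc $0$ and use every marked arc once.

Suppose that such a walk uses the ordinary arc $u\to v$ exactly $X_{uv}$ times and visits $v$ exactly $d_v=-X_{vv}$ times. Then $X\in\mathcal X$, and the arcs used form a multigraph with Laplacian $-(X+F)$. Apply Theorem 1 on the visited vertices. Finally, divide by $\prod_{u\neq v} X_{uv}!$, because copies of an ordinary arc are not distinguished. ∎

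This way of counting walks with prescribed transition numbers is classical for Markov chains [13]. When there are no cycles, it gives a closed formula.

**Corollary 3.** *Let $\Gamma(A)$ be a forest, as for diagonal and bidiagonal $A$, and let $f$ be analytic near the spectrum of $A$. If $\mathcal X$ is empty, then $\kappa_f(A)=0$. Otherwise $\mathcal X$ has a single element $X$, and*

$$\kappa_f(A)=\tau(X)\prod_{v:\,d_v>0}(d_v-1)!\;\prod_{u\ne v}\frac{a_{uv}^{X_{uv}}}{X_{uv}!}\cdot f[\underbrace{a_{11},\dots,a_{11}}_{d_1},\dots,\underbrace{a_{nn},\dots,a_{nn}}_{d_n}].$$

*Proof.* A matrix supported on a forest is determined by its row and column sums, as one sees by removing leaves. We have $\sum_vd_v=k+1+\sum_{u\ne v}X_{uv}$. By (5), $h(R_\zeta)=\zeta^{-k-1}H_A(1/\zeta)$ is therefore the stated prefactor times $\prod_v(\zeta-a_{vv})^{-d_v}$. Integration against $f$ gives the divided difference. ∎

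## 3. A polynomial-time method for tame matrices

If $\Gamma(A)$ has many cycles, exponentially many $X$ can contribute to a single coefficient of (5). For tame $A$, we show that they differ by independent rank-one updates, which can be summed inside the determinant. Averaging a determinant over such updates is a familiar device; see, e.g., [14].

**Lemma 4.** *A 2-connected bipartite graph all of whose cycles have length four is a complete bipartite graph $K_{2,t}$.*

*Proof.* The graph contains a $K_{2,2}$. Let $K$ be a maximal subgraph of the form $K_{2,t}$ with $t\ge2$. If $K$ is not the whole graph, 2-connectivity gives a path $P$ of length at least two that meets $K$ exactly in its two distinct ends. Two vertices of $K$ are joined in $K$ by a path of length at least three, unless they form a side of size two. The ends of $P$ must thus form such a side, and $P$ must have length two. Its midpoint enlarges $K$, a contradiction. ∎

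**Theorem 5.** *For tame rational $A$, the coefficients $c_0(A),\dots,c_m(A)$ can be computed exactly in time polynomial in $k$, $m$ and the bit size of $A$. Consequently, for admissible $f$, the problem* Entry$(f)$ *can be solved in polynomial time on tame matrices.*

*Proof.* We first remove the dependence on the set of visited vertices from (5). Let a prime denote deletion of the index $\alpha_0$. Write $(\varepsilon)_d=\varepsilon(\varepsilon+1)\cdots(\varepsilon+d-1)$, with $(\varepsilon)_0=1$. If exactly $r$ of the $d_v$ vanish, the corresponding rows and columns of $X+F$ are zero, so

$$\det(\varepsilon I-F-X)'=\varepsilon^r\big(\tau(X)+O(\varepsilon)\big),\qquad\prod_v(\varepsilon)_{d_v}=\varepsilon^{n-r}\Big(\prod_{d_v>0}(d_v-1)!+O(\varepsilon)\Big).$$

For integers $j\ge0$, define

$$\varphi_{uv}(j)=\frac{(sa_{uv})^j}{j!}\quad(u\ne v),\qquad\varphi_{vv}(-j)=\frac{(\varepsilon)_j}{(1-sa_{vv})^j},$$

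and let these functions vanish at all other integers. Then

$$H_A(s)=[\varepsilon^n]\sum_X\ \prod_{(u,v)\in\Gamma(A)}\varphi_{uv}(X_{uv})\cdot\det(\varepsilon I-F-X)',\tag{6}$$

where $X$ runs over all integer matrices supported on $\Gamma(A)$ that have the row and column sums of $-F$. Modulo $s^{m+1}$, only matrices with all $|X_{uv}|\le m+k+1$ contribute. We may therefore set all $\varphi_{uv}$ to zero outside this range.

Find one integer matrix $X^0$ with the required support and sums by solving on a spanning forest of $\Gamma(A)$. If there is none, then $H_A=0$. Partition the edges of $\Gamma(A)$ into blocks $\Lambda$, namely bridges and maximal 2-connected subgraphs. A matrix supported on $\Gamma(A)$ with zero row and column sums is a linear combination of cycles with alternating signs, and each cycle lies in one block. Hence $X-X^0$ is a sum of independently chosen integer matrices with zero row and column sums, one on each block.

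On a bridge, this matrix is zero. By Lemma 4, every other block has only two rows or only two columns. If $\Lambda$ has the two rows $a,b$, the matrix is $(e_a-e_b)y^T$, where $y$ is an integer vector supported on the columns of $\Lambda$ and $\sum_jy_j=0$. The block then contributes the weight

$$w_\Lambda(y)=\prod_{j\text{ column of }\Lambda}\varphi_{aj}(X^0_{aj}+y_j)\,\varphi_{bj}(X^0_{bj}-y_j).$$

Put

$$Z_\Lambda=\sum_yw_\Lambda(y),\qquad\mathbf u_\Lambda=e_a-e_b,\qquad\mathbf v_\Lambda=\sum_yw_\Lambda(y)\,y.$$

For the remaining blocks with two columns, use the transposed construction, with the roles of $\mathbf u_\Lambda$ and $\mathbf v_\Lambda$ exchanged. For a bridge $(u,v)$, put $Z_\Lambda=\varphi_{uv}(X^0_{uv})$ and $\mathbf u_\Lambda=\mathbf v_\Lambda=0$. Let $U$ and $V$ have the columns $\mathbf u_\Lambda$ and $\mathbf v_\Lambda$, with row $\alpha_0$ deleted. We claim that

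$$H_A(s)\equiv[\varepsilon^n]\det\begin{bmatrix}(\varepsilon I-F-X^0)'&U\\V^T&\operatorname{diag}(Z_\Lambda)\end{bmatrix}\pmod{s^{m+1}}.\tag{7}$$

Indeed, by the Schur complement formula, the determinant in (6) equals a bordered determinant of this shape, with the factors of the rank-one matrices in the border and the identity in the lower right corner. The vector $y$ of a block $\Lambda$ occurs only in one row or one column of the border. Multiply this row or column by $w_\Lambda(y)$ and sum over $y$. Doing so for one block after the other gives (7).

For a block with two rows, $Z_\Lambda$ is the constant term in $z$ of

$$\prod_j\sum_\ell\varphi_{aj}(X^0_{aj}+\ell)\,\varphi_{bj}(X^0_{bj}-\ell)\,z^\ell.$$

Inserting a factor $\ell$ in the $j$th sum gives the $j$th entry of $\mathbf v_\Lambda$. Blocks with two columns are treated in the same way. All entries in (7) are thus obtained by multiplying Laurent polynomials of polynomially bounded degree over $\mathbb Q[s,\varepsilon]/(s^{m+1},\varepsilon^{n+1})$. The determinant has order $O(n)$ and can be evaluated over this ring by Berkowitz's division-free algorithm [15]. After clearing denominators, all intermediate coefficients have polynomial bit size.

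For the second assertion, apply the first to $N=A-\lambda I$, which has the same pattern as $A$. By (4), truncating (3) after $m=O(p+k\log k)$ terms is sufficient. ∎

**Remark 6.** The computation of the $c_j(A)$ needs no restriction on the norm of $A$, and for complex $A$ it takes polynomially many arithmetic operations. It yields the rational function $h(R_\zeta)$, and so replaces the sum over $S_k$ at all quadrature nodes at once.

One can also avoid quadrature. Let $f$ be analytic near the spectrum of $A$, and let $q(z)=\sum_jq_jz^j$ be its Hermite interpolant at the $n(k+1)$ zeros of $\det(zI-A)^{k+1}$. Then $(f(\zeta)-q(\zeta))h(R_\zeta)$ has no poles, so $\kappa_f(A)=\sum_jq_{k+j}c_j(A)$. These statements concern exact arithmetic, and we make no claim about numerical stability. ⋄

## 4. Hardness for all other patterns

We first reduce from the resolvent to an arbitrary admissible $f$. We then show that a single suitable submatrix of the resolvent makes it possible to count perfect matchings, and finally we construct such submatrices.

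### 4.1. Recovering the resolvent from one function value

**Lemma 7.** *Let $f$ be admissible and $k\ge k_0$. Given an integer matrix $N$ and $m\geq 0$, one can compute a rational $\eta>0$, in time polynomial in $k$, $m$ and the bit size of $N$, such that $\|\eta N\|_\infty\le\rho/4$ and*

$$\sum_{i>j}|f_{k+i}\,c_i(N)|\,\eta^i\le\tfrac18|f_{k+j}|\,\eta^j\qquad(0\le j\le m).\tag{8}$$

*Consequently, for rational $N$, the function $H_N$ can be computed in polynomial time with one call to* Entry$(f)$ *at a matrix of the form $\lambda I+\eta N$.*

*Proof.* Let $\mu=\max(1,\|N\|_\infty)$ and $\eta\le\rho/(4\mu)$. By (4), the left side of (8) is at most $2C_fk!(2/\rho)^k(2\mu/\rho)^{j+1}\eta^{j+1}$. Since $|f_{k+j}|\ge2^{-\mathrm{poly}(k+j)}$, a power of $1/2$ with polynomially bounded exponent will do.

By (3) and (8), $c_j(N)$ is the integer nearest to

$$\Big(\kappa_f(\lambda I+\eta N)-\sum_{i<j}f_{k+i}\,c_i(N)\eta^i\Big)\Big/\big(f_{k+j}\eta^j\big).$$

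Polynomially many digits of $\kappa_f$ and of the $f_{k+i}$ give this quotient to within $1/8$. We thus obtain $c_0(N),\dots,c_m(N)$ in turn, and $m=(n-1)(k+1)$ determines $H_N$. A rational $N$ is first multiplied by a common denominator. ∎

In the reductions below, $k$ grows with the size of the instance, so the condition $k\ge k_0$ excludes only finitely many instances.

### 4.2. Counting perfect matchings

Let $G$ be an $r\times r$ matrix, $r\ge3$, whose permanent is nonzero. For a function $\psi$ on $S_r$, put

$$\mathbb E\,\psi=\frac1{\operatorname{per}G}\sum_{\sigma\in S_r}\psi(\sigma)\prod_iG_{i,\sigma(i)}.$$

The weights may be negative; we use only linearity and $\mathbb E\,1=1$. For several permutations, $\mathbb E$ denotes the iterated average. Let $Y=Y(\sigma)$ be the leading $2\times2$ block of the permutation matrix with ones at the positions $(i,\sigma(i))$. We call $G$ a *gadget* if

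$$\delta(G):=\mathbb E\det Y-\det\mathbb EY\ne0.$$

Thus a gadget is a matrix for which averaging inside the determinant fails. The rows and columns of a submatrix may be taken in any order.

**Proposition 8.** *Let $R$ be a fixed rational square matrix with a gadget $G$ as a submatrix and with a nonzero diagonal entry $R_{vv}$. Then computing $h(R\oplus\dots\oplus R)$ is #P-hard, when the direct sum and the indices $\alpha_i,\beta_i$ are the input.*

*Proof.* Call the summands *boxes*. Regard $(\alpha_i,\beta_i)$ as a *wire* that leaves a box at column $\alpha_i$ and enters a box at row $\beta_i$. A permutation $\sigma$ contributes to (2) only if, for each $i$, wire $\sigma(i)$ leaves the box that wire $i$ enters. Hence $h$ is a weighted sum over the ways of pairing incoming with outgoing wires in each box so that a single circuit results.

We use two kinds of boxes. In a *gadget box*, one wire enters at each row of $G$ and one leaves at each column of $G$. In a *junction of degree $d$*, exactly $d$ wires enter at row $v$ and $d$ leave at column $v$, so every pairing has weight $R_{vv}^d$.

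Counting perfect matchings is #P-hard [16]. Let $(\mathcal V,\mathcal E)$ be a simple graph with $|\mathcal V|$ even and without isolated vertices, and let $t_1,t_2$ be positive integers. Take a junction called the root, and a junction for each $u\in\mathcal V$. For each edge $e=\{u_1,u_2\}$ and each $\ell\in\{1,2\}$, take a gadget box $g=(e,\ell)$ and two junctions $(g,1),(g,2)$. Put $t_g=t_\ell$, and lay wires as follows:

- For $i=1,2$, one wire runs from $u_i$ to row $i$ of $g$, one from column $i$ of $g$ to $(g,i)$, and one from $(g,i)$ to $u_i$.
- Each other row of $g$ receives a wire from the root, and each other column sends one to the root.
- Each junction $(g,i)$ receives $t_g-1$ wires from the root and sends $t_g-1$ wires to it.

Then $u$ has degree $2\deg u$, the junction $(g,i)$ has degree $t_g$, and the root has positive degree.

Fix a pairing $\sigma_g$ in each gadget box, join the wires accordingly, and write $Y_g=Y(\sigma_g)$. This leaves a multigraph on the junctions, whose circuits are counted by Theorem 1. Delete the root from its Laplacian and take the Schur complement of the diagonal block belonging to the junctions $(g,i)$. This gives

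$$\tau=\prod_gt_g^2\cdot\det\Big(D-\sum_{g=(e,\ell)}t_g^{-1}Q_eY_gQ_e^T\Big),$$

where $D=\operatorname{diag}(2\deg u)$ and the columns of $Q_e$ are the unit vectors of $u_1$ and $u_2$. Summing over the $\sigma_g$, we find $h=c\,\Phi(1/t_1,1/t_2)$, with the known nonzero constant

$$c=(\operatorname{per}G)^{2|\mathcal E|}\prod_gt_g^2\prod_{\text{junctions}}R_{vv}^d\,(d-1)!$$

and the polynomial

$$\Phi(x,y)=\mathbb E\det\Big(D-\sum_{e\in\mathcal E}Q_e\big(xY_{e,1}+yY_{e,2}\big)Q_e^T\Big).$$

As $\Phi$ has degree at most $|\mathcal V|$, the values of $h$ for $1\le t_1,t_2\le|\mathcal V|+1$ determine it by interpolation.

The coefficient of $x^{|\mathcal V|}$ in $\Phi(x,-x)$ is $\mathbb E\det W$, where

$$W=\sum_eQ_eW_eQ_e^T,\qquad W_e=Y_{e,1}-Y_{e,2}.$$

Here $\mathbb EW_e=0$ and $\mathbb E\det W_e=2\delta(G)$. We claim that the average of the principal minor of $W$ on any set $\mathcal U\subseteq\mathcal V$ is $(2\delta(G))^{|\mathcal U|/2}$ times the number of perfect matchings of the subgraph induced on $\mathcal U$. This is clear if there are no edges.

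Otherwise, average first over the two permutations belonging to one edge $e$. If $e\not\subseteq\mathcal U$, the minor is affine in $W_e$, so $e$ can be dropped. If $e\subseteq\mathcal U$, there is one further term, namely $\det W_e$ times the principal minor on $\mathcal U\setminus e$. This is the deletion recurrence for perfect matchings, and the claim follows by induction on $|\mathcal E|$. Taking $\mathcal U=\mathcal V$ completes the proof. ∎

The last step is modeled on the hardness of mixed discriminants of rank-two matrices, due to Gurvits [17].

### 4.3. Existence of gadgets and the dichotomy

For a $3\times3$ matrix $G$, define

$$\Delta(G)=\sum_{\sigma\in S_3}\operatorname{sgn}(\sigma)\prod_{i=1}^3\prod_{j\ne\sigma(i)}G_{ij}.$$

**Lemma 9.** *If $\operatorname{per}G\ne0$, then $\delta(G)=\Delta(G)/(\operatorname{per}G)^2$. Moreover, for any $G$, we have $\Delta(G)=0$ if and only if a nonzero quadratic form vanishes at all six rows of $\left[\begin{smallmatrix}I\\G\end{smallmatrix}\right]$.*

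*Proof.* Let $x_0,x_1,x_2$ be the normalized weights of the identity and the two 3-cycles. Let $y_0,y_1,y_2$ be those of the transpositions $(12),(13),(23)$. Since the six weights sum to one,

$$\begin{aligned}\delta(G)&=x_0-y_0-(x_0+y_1)(x_0+y_2)+(y_0+x_1)(y_0+x_2)\\&=(x_0x_1+x_0x_2+x_1x_2)-(y_0y_1+y_0y_2+y_1y_2).\end{aligned}$$

Two permutations of equal parity together occupy the six positions missed by the third, which gives the first assertion.

The quadratic forms vanishing at the rows of $I$ are spanned by $z_2z_3$, $z_1z_3$ and $z_1z_2$. The matrix of their values at the rows of $G$ has determinant $\Delta(G)$. ∎

**Lemma 10.** *On every pattern that is not tame, there is an invertible rational matrix $M$ such that $M^{-1}$ has a gadget as a submatrix.*

*Proof.* Let $C$ be a shortest cycle among those of length at least six. Let $2r$ be its length, and let $\mathcal I$ and $\mathcal J$ be its sets of rows and columns. We use induction on $r$.

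*Case $r=3$.* Let $M$ have independent entries on $C$ and at the diagonal positions in $\mathcal I\cap\mathcal J$. Put ones on the rest of the diagonal and zeros elsewhere. Let $K=M[\mathcal I,\mathcal J]$ and $G=M^{-1}[\mathcal I,\mathcal J]$.

The polynomial $\Delta(K)$ is nonzero, since it contains the product of the entries on $C$ as a monomial. The functions $\det M$ and $\operatorname{per}G$ are nonzero as well: both are positive when $M$ has unit diagonal and small negative entries at the off-diagonal positions of $C$. Choose rational entries at which none of the three vanishes.

Let $b$ be supported on $\mathcal J$ and let $Mx=b$, so that $x_{\mathcal I}=Gb_{\mathcal J}$. The equations $Mx=b$ give

$$b_i=(Kx_{\mathcal J})_i\ \ (i\in\mathcal I\cap\mathcal J),\qquad x_i=-(Kx_{\mathcal J})_i\ \ (i\in\mathcal I\setminus\mathcal J),\qquad b_j=x_j\ \ (j\in\mathcal J\setminus\mathcal I).$$

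In particular, the linear map $b_{\mathcal J}\mapsto x_{\mathcal J}$ is invertible. Up to order and signs, the six components of $(b_{\mathcal J},Gb_{\mathcal J})$ are those of $(x_{\mathcal J},Kx_{\mathcal J})$. The rows of $\left[\begin{smallmatrix}I\\G\end{smallmatrix}\right]$ and of $\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right]$ therefore differ only by order, signs and a change of basis. By Lemma 9, $\Delta(K)\ne0$ implies $\Delta(G)\ne0$, and $G$ is a gadget.

*Case $r\ge4$ and $\mathcal I\cap\mathcal J=\emptyset$.* Let $N$ have ones on $C$ and zeros elsewhere, and put $M=I-N$. Then $N^2=0$, so $G=M^{-1}[\mathcal I,\mathcal J]=N[\mathcal I,\mathcal J]$. After reordering, only the identity and the cyclic shift have nonzero weight in $G$. Thus $Y$ equals $I$ or $\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$, each with weight $1/2$, and $\delta(G)=1/4$.

*Case $r\ge4$ and $v\in\mathcal I\cap\mathcal J$.* A chord would split $C$ into two shorter cycles of total length $2r+2\ge10$, contradicting the choice of $C$. Hence $(v,v)$ is an edge of $C$. Let $(u,v)$ and $(v,w)$ be its neighbors on $C$. Then $u\ne w$, since otherwise $(u,u)$ would be a chord.

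Delete the index $v$ and replace these three edges by $(u,w)$. This gives a cycle $C'$ of length $2r-2\ge6$. By induction, there is a suitable matrix $M'$ supported on $C'$ and the diagonal. Define $M$ by

$$M_{uv}=-M'_{uw},\qquad M_{vv}=M_{vw}=1,\qquad M_{uw}=0,$$

with zeros elsewhere in row and column $v$, and with all remaining entries as in $M'$. Then $M$ is supported on $C$ and the diagonal, and $M'$ is the Schur complement of $M_{vv}$. Thus $(M')^{-1}$ is a submatrix of $M^{-1}$. ∎

Let $T_n$ be the $n\times n$ matrix with ones on the first sub- and superdiagonal and zeros elsewhere.

**Theorem 11.** *For admissible $f$, the problem* Entry$(f)$ *is #P-hard on each of the following families, where $n$ and the rational number $\eta>0$ vary.*

1. *The matrices $\lambda I+\eta(B\oplus\dots\oplus B)$, where $B$ is any fixed rational matrix supported on a non-tame pattern $S$ and lying outside the zero set of a certain nonzero polynomial that depends only on $S$.*
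2. *The matrices $\lambda I+\eta(B\oplus\dots\oplus B)$, where $B$ is any fixed symmetric rational matrix that is not tame.*
3. *The symmetric tridiagonal Toeplitz matrices $\lambda I+\eta T_n$.*

*Proof.* By Lemma 7, it suffices to show that $H_N(s)$ is #P-hard to compute for one fixed rational $s$, where $N=B\oplus\dots\oplus B$ or $N=T_n$.

*Part 1.* Let $R=(I-B)^{-1}$, and let $G$ be its submatrix in the position provided by Lemma 10. That lemma shows that $\det(I-B)$, $\operatorname{per}G$ and $\delta(G)$ are nonzero rational functions of the entries of $B$ on $S$. So is $R_{11}$, as $B=0$ shows. Wherever all four are nonzero, Proposition 8 applies to $H_N(1)=h(R\oplus\dots\oplus R)$.

*Part 2.* Some row of $B$ has two nonzero off-diagonal entries, since otherwise $B$ would be a permuted direct sum of blocks of order at most two. So there are distinct $u,v,w$ with $b_{uv}b_{vw}\ne0$. Let $G$ be the principal submatrix of $(I-sB)^{-1}$ on $u,v,w$. By symmetry,

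$$\begin{aligned}\Delta(G)={}&2G_{uu}G_{vv}G_{ww}G_{uv}G_{vw}G_{uw}+G_{uv}^2G_{vw}^2G_{uw}^2\\&-G_{uu}G_{ww}G_{uv}^2G_{vw}^2-G_{uu}G_{vv}G_{uw}^2G_{vw}^2-G_{vv}G_{ww}G_{uv}^2G_{uw}^2.\end{aligned}\tag{9}$$

If $b_{uw}\ne0$, this equals $2b_{uv}b_{vw}b_{uw}s^3+O(s^4)$. If $b_{uw}=0$, put $p_j=b_{uj}b_{jw}$ and $P=\sum_jp_j$. Then $G_{uw}=Ps^2+O(s^3)$, and

$$\Delta(G)=p_v(2P-p_v)s^4+O(s^5).$$

If all $t\ge1$ nonzero $p_j$ were equal to $2P$, we would have $P=2tP$ with $P\ne0$, which is impossible. We may thus choose $v$ so that the coefficient of $s^4$ is nonzero. In both cases $G=I+O(s)$. By Lemma 9, Proposition 8 applies for a small rational $s\neq0$.

*Part 3.* Take $s=2/5$. On the doubly infinite path, the sum of $s^{\text{length}}$ over the walks from $i$ to $j$ is $\frac532^{-|i-j|}$. Let $R=\frac53[2^{-|i-j|}]_{i,j=1}^3$. By (9), $\Delta(\frac35R)=9/256$, so $R$ is a gadget.

Given an instance of $h(R\oplus\dots\oplus R)$, place the boxes on triples of consecutive indices in $\{1,\dots,n\}$, at distance at least $\ell$ from each other and from both ends. Walks shorter than $\ell$ that start in a box meet neither another box nor an end. The relevant entries of $(I-sT_n)^{-1}$ therefore differ from those of $R\oplus\dots\oplus R$ by at most $\sum_{j\ge\ell}(4/5)^j=5(4/5)^\ell$. All these entries lie in $[0,5]$, so the two values of $h$ differ by at most $(k+1)!\,5^{k+1}(4/5)^\ell$.

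The value for the direct sum is an integer multiple of $(5/12)^{k+1}$. For a suitable $\ell=O(k\log k)$, it is therefore obtained from $H_{T_n}(2/5)$ by rounding. ∎

**Corollary 12.** *Let $f$ be admissible, and let $\mathcal S$ be a set of patterns closed under direct sums. On the matrices supported on a member of $\mathcal S$, the problem* Entry$(f)$ *can be solved in polynomial time if all members of $\mathcal S$ are tame, and it is #P-hard otherwise.*

*In particular, on matrices with lower bandwidth at most $b_1$ and upper bandwidth at most $b_2$, it can be solved in polynomial time if $b_1+b_2\le1$, and it is #P-hard if $b_1+b_2\ge2$.*

*Proof.* The first statement combines Theorem 5 with part 1 of Theorem 11. Bidiagonal patterns are forests. For $n\ge4$, a band of three consecutive diagonals that includes the main diagonal contains a tridiagonal $3\times3$ subpattern, and hence a cycle of length six. ∎

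**Remark 13.** For $f(z)=z^{-1}$ no small parameter $\eta$ is needed, since $\kappa_f(A)=(-1)^kh(A^{-1})$. The proof of part 3 shows that exact evaluation is #P-hard for $A=\operatorname{tridiag}(-2,5,-2)$. The inverse of this matrix has off-diagonal blocks of rank one, but (2) selects its rows and columns in unrelated orders, which destroys this structure. For any $A$, dynamic programming over subsets [18] evaluates (2) in $O(k^22^k)$ operations. ⋄

## 5. Hardness of approximations of low accuracy

Theorem 11 uses polynomially many digits of $\kappa_f(A)$. For two classes of band matrices, we now show that the difficulty persists when only a rough value is wanted. The first construction counts spanning trees of a hypergraph; see [19] for related complexity results.

**Theorem 14.** *Let $f$ be admissible. For rational $A$ with $\|A-\lambda I\|_\infty\le\rho/4$, it is NP-hard to compute a number $\tilde\kappa$ with $|\tilde\kappa-\kappa_f(A)|\le\frac12|\kappa_f(A)|$. This holds both for tridiagonal $A$, not necessarily symmetric, and for symmetric pentadiagonal $A$.*

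*Proof.* Given $t$ triples in a set of $3\nu$ elements, it is NP-complete to decide whether $\nu$ of them cover the set [20]. We may assume that every element lies in some triple, so that $t\ge\nu$.

For each class, we construct an integer matrix $N$, the indices $\alpha_i,\beta_i$, and integers $m$ and $K\ge1$ with the following properties. We have $c_j(N)=0$ for $j<m$. Moreover, $c_m(N)\ge K$ if a cover exists, and $0\le c_m(N)\le K/8$ otherwise. With $\eta$ from Lemma 7, the quotient

$$\frac{|\kappa_f(\lambda I+\eta N)|}{K\,|f_{k+m}|\,\eta^m}$$

is then at least $7/8$ in the first case and at most $1/4$ in the second. A relative error of $1/2$ leaves the two cases distinguishable. In both constructions, the indices of $N$ are labeled by the elements and one further symbol $*$.

*Tridiagonal matrices.* For each triple $\{u_1,u_2,u_3\}$, take the following four tridiagonal blocks, all with zero diagonal and ones on the superdiagonal. The last column is explained below.

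| Labels of the indices | Subdiagonal | Generating function |
|---|---|---|
| $*,u_1,u_2,u_3$ | $1,1,1$ | $\exp(z_1+z_2+z_3+z_1z_2+z_2z_3+z_1z_2z_3)$ |
| $*,u_1,u_2$ | $-1,1$ | $\exp(-z_1+z_2-z_1z_2)$ |
| $u_1,u_2,u_3$ | $1,-1$ | $\exp(z_2-z_3-z_2z_3)$ |
| $u_1,u_2$ | $-3$ | $\exp(-3z_2)$ |

Let $N$ be the direct sum of all these blocks. For each label, let the marked arcs form one directed cycle through all indices with that label.

The marked arcs are balanced and the ordinary arcs lie on paths, so $X_{uv}=X_{vu}$ in (5). Call a pair of opposite ordinary arcs a *link*. Connecting the $3\nu+1$ marked cycles requires at least $3\nu$ links. Hence $c_j(N)=0$ for $j<m:=6\nu$, and the terms of $c_m(N)$ correspond to the sets of links that form a spanning tree on the labels.

For such a set, the multigraph consists of directed cycles joined in a tree, so $\tau(X)=1$. By (5), its weight is the product of the subdiagonal entries used, times a factor $2$ for each index at which two of its links meet.

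For a fixed triple, let $z_1,z_2,z_3$ record links with labels $\{*,u_1\}$, $\{u_1,u_2\}$ and $\{u_2,u_3\}$, respectively. A tree has no parallel edges, so we compute modulo $z_1^2,z_2^2,z_3^2$. The weights of the sets of links in each block then have the generating function shown in the table. For example, the second one is $1-z_1+z_2-2z_1z_2$. The product of the four functions is $1+z_1z_2z_3$.

Thus $c_m(N)$ counts the sets of triples whose paths $*,u_1,u_2,u_3$ together form a spanning tree. These are exactly the covers by $\nu$ triples, and we can take $K=1$.

*Symmetric pentadiagonal matrices.* For each triple, put $u_0=*$ and take eight indices $a_i,b_i$, $i\in\mathbb Z/4\mathbb Z$, where $a_i$ and $b_i$ have label $u_i$. Give the symmetric matrix $N$ the entry $\omega=2^t$ on each pair $\{a_i,b_i\}$, the entry $1$ on each pair $\{a_i,b_{i+1}\}$, and zeros elsewhere. Each block is the weighted adjacency matrix of an 8-cycle. It is pentadiagonal when the vertices of the cycle are listed in the order $1,2,8,3,7,4,6,5$.

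For each label, arrange the blocks containing it cyclically. Run a wire from the $b$-index with this label in each block to the $a$-index with this label in the next. There are $k+1=4t$ wires, and no $\alpha_j$ equals a $\beta_i$. Hence $c_j(N)=0$ for $j<m:=4t$, and $c_m(N)=h(N)$.

Each block has two pairings of nonzero weight: $a_i\mapsto b_i$ with weight $\omega^4$, and the *switched* pairing $a_i\mapsto b_{i+1}$ with weight $1$. With no block switched, there is one circuit per label. A single circuit can result only if the switched triples cover all elements. Conversely, if the triples of a cover of size $\nu$ are switched one at a time, each step merges four distinct circuits, and a single circuit remains.

With $K=\omega^{4(t-\nu)}$, we thus have $h(N)\ge K$ if such a cover exists. Otherwise $0\le h(N)\le2^tK/\omega^4\le K/8$. ∎

## 6. Conclusions

For admissible functions and classes of patterns closed under direct sums, the complexity of computing an entry of the Kronecker form is decided by the cycles of the row–column graph. If all of them have length four, the permutation sum in (1) is given by the determinant (7). A single pattern with a longer cycle makes the problem #P-hard. Unless all problems in #P can be solved in polynomial time, no method for tridiagonal matrices therefore has worst-case cost polynomial in $k$, the size of $A$ and the number of digits.

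Three questions remain open. Theorem 14 does not cover symmetric tridiagonal matrices, for which a randomized approximation scheme might exist. For nonsymmetric $B$, we have not classified the exceptional matrices in part 1 of Theorem 11. Finally, it would be useful to know whether (7) can be evaluated stably in floating-point arithmetic.
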